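# Inverse optimality of threshold strategies for remote estimation over a packet-drop channel with Markovian state

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter observes a scalar autoregressive source and sends it, at one of finitely many power levels, over a packet-drop channel with Markovian state. It is known that some threshold strategy, with one threshold per channel state and power level, is optimal. We ask which threshold strategies are optimal. We assume a positive, symmetric and unimodal noise density, a smooth increasing distortion of polynomial growth, and stability at full power. We show that *every* threshold strategy is optimal for explicit power prices, which may depend on the previous channel state. Moreover, its error is stochastically smallest among all transmitter-receiver pairs that use the power levels no more often. The cost need not be quasi-convex in the thresholds. It is, however, strictly convex and supermodular in the frequencies of use, and the thresholds are coordinates that diagonalize its Hessian. Consequently, the cost has exactly one stationary point. For positive prices, a diagonally scaled gradient flow reaches this point from any positive initial thresholds, with an exponential rate that does not depend on the model. The results hold for both discounted and average cost.

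## I. INTRODUCTION

### A. Motivation and literature overview

A wireless sensor that reports to a remote estimator must trade energy against accuracy. For autoregressive sources with symmetric unimodal noise, the best trade has a simple form. The sensor transmits when the error exceeds a threshold, and the receiver extrapolates from the last packet. This was shown for noiseless channels in [2], [3], using majorization ideas that also appear in [4]. Fading channels are studied in [1], [5], [6].

We consider the model of Chakravorty and Mahajan [1]. There the optimal strategy is described by a vector $k$ of thresholds, one for each power level and each value of the previous channel state. The authors search for $k$ by Renewal Monte Carlo [7]. Their guarantee is that limit points are stationary points of the cost [1, Theorem 6]. They observe numerically that the cost is convex in $k$, and leave this unproved [1, Remark 6].

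Such structural results say that an optimal strategy has thresholds. In the spirit of Kalman's inverse problem [8], we ask the converse: *which threshold vectors are optimal, and for which prices of power?* One might expect only well-coordinated vectors to qualify, since raising one threshold changes the error seen by all the others. We show that every vector qualifies. The map from thresholds to prices has a rigid structure, which also settles the convexity question.

The closest earlier result is for a noiseless channel with a single threshold. In that case, every threshold is optimal for some price and the distortion is convex in the transmission rate [9, Theorems 5 and 6]. Such a price is a marginal productivity index in the sense of [10], where the strategies also form a one-parameter family. For search over several parameters, global optimality of stationary points is known when the strategy class is closed under policy improvement [11]. It is also known for finite-horizon problems with time-varying thresholds [11]–[13]. Neither case covers our model; see Section IV.

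### B. Contributions

Under Assumptions 1–4 below, we prove the following.

1. Every threshold vector is optimal, among all transmitter-receiver pairs, for prices given by one linear integral equation. Its error is stochastically minimal for its usage of the power levels (Theorem 1).
2. One nonnegative matrix determines the derivatives of both the prices and the usage with respect to the thresholds (Theorem 2).
3. Thresholds and usage are in one-to-one correspondence. The distortion is strictly convex and supermodular in the usage, and the thresholds diagonalize its Hessian (Theorem 3).
4. The cost has one stationary point, which is globally optimal (Theorem 4). For positive prices, a diagonally scaled gradient flow converges to it at rate $e^{-\tau}$ (Theorem 5).
5. In the numerical example of [1], the cost is not quasi-convex in the thresholds, and the tabulated thresholds are not optimal (Proposition 1).

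### C. Notation

Inequalities between vectors or matrices are entrywise. The Jacobian of a map $z$ is $\partial z$, the identity is $I$, and $\mathrm{sp}(\cdot)$ is the spectral radius. For a Borel set $A\subset\mathbb R$, $|A|$ is its Lebesgue measure and $A^\sigma$ is the centered interval of that length. The letter $c$ denotes finite constants that may change from line to line.

### D. The communication system

*1) Source model:* The source starts at $X_{-1}=0$ and evolves as $X_{t+1}=aX_t+W_t$, where $a\in\mathbb R$. The $W_t$ are i.i.d. with density $\mu$, and $W$ denotes a generic copy.

*2) Channel model:* The channel state $S_t$ is a Markov chain on a finite set $\mathbb S$, independent of the source, with transition matrix $Q$ and $S_{-1}=s^\circ$. The power levels are $0=u_0<u_1<\dots<u_m$. A packet sent at power $U_t$ is dropped with probability $p(S_t,U_t)$, which is nonincreasing in $U_t$, with $p(s,0)=1$. The output $Y_t$ equals $X_t$ if the packet is received and is blank otherwise.

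Let $\mathcal J=\mathbb S\times\{1,\dots,m\}$. For $j=(s,i)\in\mathcal J$, write $s_j=s$ and define

$$\delta_i(s')=p(s',u_{i-1})-p(s',u_i),\qquad \bar\delta_j=\sum_{s'}Q_{ss'}\delta_i(s').$$

### E. The decision makers and the information structure

The transmitter chooses $U_t$ from $(X_{0:t},U_{0:t-1},S_{0:t-1},Y_{0:t-1})$. The receiver chooses $\hat X_t$ from $(S_{0:t},Y_{0:t})$. A *communication strategy* is any pair of such rules.

The *Kalman-like estimator* starts at $\hat X_{-1}=0$. It sets $\hat X_t=X_t$ after a reception and $\hat X_t=a\hat X_{t-1}$ otherwise. Its errors before and after transmission are

$$E_t=aE^+_{t-1}+W_{t-1},\qquad E_t^+=X_t-\hat X_t\in\{0,E_t\}.$$

Let $\mathcal K=\{k\in\mathbb R^{\mathcal J}:0\le k_{s,1}\le\dots\le k_{s,m}\text{ for all }s\}$. For $k\in\mathcal K$, the *threshold strategy $k$* uses the Kalman-like estimator and, when $S_{t-1}=s$, chooses $U_t\ge u_i$ exactly when $|E_t|\ge k_{s,i}$.

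### F. The performance measures and problem formulation

Fix $\beta\in(0,1]$. For a process $\{\xi_t\}$, define

$$\langle\xi_t\rangle=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb E\xi_t\quad(\beta<1),\qquad \langle\xi_t\rangle=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\xi_t\quad(\beta=1).$$

When $\beta=1$, we compare only with strategies for which the averages in question exist. A subscript, as in $\langle\cdot\rangle_k$, indicates a threshold strategy.

For $j=(s,i)$, let $\chi_{j,t}=\mathbb 1\{S_{t-1}=s,\ U_t\ge u_i\}$. The *usage* and the *distortion* of a strategy are

$$z_j=\langle\chi_{j,t}\rangle,\qquad D=\langle d(X_t-\hat X_t)\rangle.$$

We also write $\pi_s=\langle\mathbb 1\{S_{t-1}=s\}\rangle$, which does not depend on the strategy.

**Problem 1.** Given prices $\lambda\in[0,\infty)^{\mathcal J}$, find a communication strategy that minimizes $C=D+\lambda\cdot z$.

The power cost $\lambda(u)$ of [1] is the special case $\lambda_{s,i}=\lambda(u_i)-\lambda(u_{i-1})$. For a threshold strategy we write $z(k)$, $D(k)$ and $C(k)$.

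The following assumptions hold throughout, for some $r\ge1$.

**Assumption 1.** The density $\mu$ is even, continuous, positive, and nonincreasing on $[0,\infty)$, and $\mathbb E|W|^r<\infty$.

**Assumption 2.** The distortion $d$ is even and $C^1$ on $[0,\infty)$, with $d(0)=0$ and $d'>0$ on $(0,\infty)$. On $[1,\infty)$, the ratio $d(e)/e^r$ is bounded above and away from zero.

**Assumption 3.** $Q$ is irreducible, and $\bar\delta_j>0$ for all $j$.

**Assumption 4.** $\beta|a|^r\,\mathrm{sp}(QP)<1$, where $P=\mathrm{diag}(p(s,u_m))$.

Assumption 4 is the usual stability condition at full power, and it allows $|a|>1$. We do not assume that $Q$ is stochastically monotone.

## II. MAIN RESULTS FOR THRESHOLD STRATEGIES

In order to differentiate freely, we extend the model to unordered $k\in[0,\infty)^{\mathcal J}$. Each increment of power is then switched on separately, so that $\chi_{j,t}=\mathbb 1\{S_{t-1}=s_j,|E_t|\ge k_j\}$. Given $(|E_t|,S_{t-1},S_t)=(y,s,s')$, the drop probability is

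$$p_k(y,s,s')=1-\sum_i\delta_i(s')\mathbb 1\{y\ge k_{s,i}\}.$$

On $\mathcal K$ this is the original model.

### A. The prices of a threshold strategy

For $e,y\ge0$, define

$$\kappa(e,y)=\frac{\partial}{\partial e}\mathbb P(|ae+W|\ge y)=|a|\big[\mu(y-|a|e)-\mu(y+|a|e)\big].$$

Assumption 1 gives $\kappa\ge0$. Let $\mathcal L$ be the Banach space of functions on $[0,\infty)\times\mathbb S$ with norm $\|\psi\|=\sup_{e,s}(1+e^r)^{-1}\int_0^e|\psi(y,s)|\,dy$. For $\psi\in\mathcal L$ and $j=(s,i)$, set

$$(T_k\psi)(e,s)=\beta\int_0^\infty\kappa(e,y)\sum_{s'}Q_{ss'}\,p_k(y,s,s')\,\psi(y,s')\,dy,$$

$$(\Delta_j\psi)(y)=\sum_{s'}Q_{ss'}\delta_i(s')\psi(y,s').$$

**Lemma 1.** *For each $k$ and $\phi\in\mathcal L$, the equation $\psi=\phi+T_k\psi$ has the unique solution $\psi=\sum_{n\ge0}T_k^n\phi$ in $\mathcal L$. It depends continuously on $(k,\phi)$. For $\phi=d'$, the solution $\psi_k(e,s)$ is jointly continuous in $(k,e)$.*

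**Lemma 2.** *There is a function $\rho_k(y,s)\in(0,2\mu(0)]$, jointly continuous in $(k,y)$, such that $\langle f(|E_t|)\mathbb 1\{S_{t-1}=s\}\rangle_k=\int_0^\infty f(y)\rho_k(y,s)\,dy$ for all bounded Borel $f$.*

Both lemmas are proved in Appendix A. For $\phi\ge0$, define

$$\Lambda^\phi_j(k)=\int_0^{k_j}\big(\Delta_j(I-T_k)^{-1}\phi\big)(y)\,dy\ \ge0. \tag{1}$$

We call $\Lambda(k)=\Lambda^{d'}(k)$ the *prices of $k$*. Since $\psi_k\ge d'$, we have $\Lambda_j(k)\ge\bar\delta_j\,d(k_j)$.

**Theorem 1.** *For every $k\in\mathcal K$, we have the following.*

1. *Inverse optimality: The threshold strategy $k$ solves Problem 1 with prices $\Lambda(k)$. That is, every communication strategy satisfies*
$$D+\Lambda(k)\cdot z\ \ge\ D(k)+\Lambda(k)\cdot z(k). \tag{2}$$
2. *Stochastic minimality: Every communication strategy with $z\le z(k)$ satisfies*
$$\langle\mathbb 1\{|X_t-\hat X_t|>y\}\rangle\ \ge\ \langle\mathbb 1\{|E_t^+|>y\}\rangle_k\quad\text{for all }y\ge0.$$

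See Appendix B for the proof. Its main idea is to work with the derivative of the value function. If the prices make the transmitter indifferent at each threshold, the value function has no jumps. Its derivative then solves a linear equation that has a nonnegative kernel and does not involve the prices.

### B. Sensitivity to the thresholds

Let $\phi_{s,y}(e,s')=\beta\kappa(e,y)\mathbb 1\{s'=s\}$. For $j,l\in\mathcal J$, define

$$\rho_j=\rho_k(k_j,s_j),\qquad \gamma_j=(\Delta_j\psi_k)(k_j),\qquad N_{lj}=\Lambda_j^{\phi_{s_l,k_l}}(k).$$

Let $R=\mathrm{diag}(\rho_j)$, $\Gamma=\mathrm{diag}(\gamma_j)$ and $\Omega=R\Gamma$. All of these are continuous in $k$. We have $N\ge0$ and $\rho_j>0$, and $\gamma_j>0$ whenever $k_j>0$.

**Theorem 2.** *The maps $z$, $\Lambda$ and $D$ are $C^1$ on $[0,\infty)^{\mathcal J}$. The matrix $I+N$ is invertible, and*

$$\partial z=-(I+N)^{-1}R,\qquad \partial\Lambda=(I+N)^{\top}\Gamma,\qquad \nabla D=-(\partial z)^\top\Lambda. \tag{3}$$

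*Consequently,*

$$\nabla C=(\partial z)^\top(\lambda-\Lambda)=R\,(I+N)^{-\top}(\Lambda-\lambda). \tag{4}$$

See Appendix C for the proof. By (4), a vector $k$ in the interior of $\mathcal K$ is optimal for no prices other than $\Lambda(k)$.

### C. Convexity in the usage

Let $\mathcal Z=\{z:\pi_s\ge z_{s,1}\ge\dots\ge z_{s,m}>0\text{ for all }s\}$. The usage of every communication strategy lies in the closure of $\mathcal Z$.

**Theorem 3.** *We have the following.*

1. *The map $k\mapsto z(k)$ is a homeomorphism from $\mathcal K$ onto $\mathcal Z$. Moreover, $z(k)\le z(k')$ implies $k\ge k'$.*
2. *The function $\mathcal D$ defined by $\mathcal D(z(k))=D(k)$ is strictly convex and supermodular on $\mathcal Z$. In the interior of $\mathcal Z$, $\nabla\mathcal D=-\Lambda$ and*
$$\nabla^2\mathcal D=(I+N)^\top\Gamma R^{-1}(I+N),\qquad (\partial z)^\top\,\nabla^2\mathcal D\ \partial z=\Omega. \tag{5}$$

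See Appendix D for the proof.

*Some remarks:*

1. The map $z(k)$ does not involve $d$. Hence, by Theorems 1 and 3, each budget in $\mathcal Z$ is spent exactly by one deterministic threshold strategy. That strategy is optimal for the budget under all nondecreasing distortions at once.
2. A larger budget in one channel state can only lower the thresholds, in *every* channel state.
3. The second identity in (5) holds at every interior point, not only at an optimum. Thus the thresholds are orthogonal coordinates for the metric $\nabla^2\mathcal D$.

## III. COMPUTING OPTIMAL THRESHOLDS

### A. Necessary and sufficient condition for optimality

A point $k$ of a convex set is *stationary* on that set if $\nabla C(k)\cdot(k'-k)\ge0$ for all $k'$ in the set.

**Theorem 4.** *Let $\lambda\ge0$, and choose $K>0$ such that $\bar\delta_j\,d(K)>\lambda_j$ for all $j$. Then $C$ has exactly one stationary point $k^*$ on $\mathcal K$. It is also the only stationary point on $\mathcal K\cap[0,K]^{\mathcal J}$, and it solves Problem 1. For every $k\in\mathcal K$,*

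$$0\le C(k)-C(k^*)\le\sum_j\pi_{s_j}|\lambda_j-\Lambda_j(k)|.$$

See Appendix E for the proof. In particular, the stationarity in the conclusion of [1, Theorem 6] implies global optimality. The saturation condition [1, Assumption 3] also holds, with the explicit $K$ above.

### B. A scaled gradient flow

By (4), $\partial_jC$ carries the factor $\rho_j$, which is tiny when the error rarely reaches $k_j$. Identity (5) suggests dividing $\partial_jC$ by $\omega_j=\rho_j\gamma_j$. To keep the thresholds ordered, we project in the same metric. A *solution* of the resulting flow is a locally Lipschitz curve $k(\tau)$ in $\mathcal K$, with positive entries, such that for almost every $\tau$

$$\omega_{s,i}\,\dot k_{s,i}=-\partial_{s,i}C+\nu_{s,i-1}-\nu_{s,i}. \tag{6}$$

Here $\nu_{s,0}=\nu_{s,m}=0$, and the other multipliers $\nu_{s,i}\ge0$ vanish unless $k_{s,i}=k_{s,i+1}$. Define the Bregman divergence

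$$B(k,k')=D(k')-D(k)+\Lambda(k)\cdot\big(z(k')-z(k)\big)\ \ge0.$$

**Theorem 5.** *Suppose all $\lambda_j>0$, and let $k(0)\in\mathcal K$ have positive entries. Then (6) has a solution. Every solution extends to all $\tau\ge0$, converges to $k^*$, and satisfies*

$$C(k(\tau))-C(k^*)\le\frac{B(k(0),k^*)}{e^\tau-1}. \tag{7}$$

*Until two thresholds of the same channel state meet, and hence for all $\tau$ when $m=1$,*

$$\Lambda(k(\tau))-\lambda=e^{-\tau}\big(\Lambda(k(0))-\lambda\big). \tag{8}$$

See Appendix F for the proof. Thus rescaling each partial derivative separately produces the full Newton flow for $\Lambda(k)=\lambda$. Along it, the prices move on a straight line.

### C. An example

Consider the example of [1]. It has $a=1$, standard normal noise, $d(e)=e^2$, $\beta=0.9$, $s^\circ=0$ and $m=1$. The channel has

$$Q=\begin{bmatrix}0.3&0.7\\0.1&0.9\end{bmatrix},\qquad p(0,1)=0.7,\qquad p(1,1)=0.2,$$

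and the price is $\lambda_1>0$ in both states. Write $k=(k_0,k_1)$.

**Proposition 1.** *For every $\lambda_1>0$, $C$ is not quasi-convex on $\mathcal K$. Moreover, $(k_0^*)^2-(k_1^*)^2\le\frac{40}{117}\lambda_1$.*

See Appendix G for the proof. The convexity observed in [1, Remark 6] therefore fails in the thresholds, although it holds in the usage.

The mean thresholds in all ten rows of [1, Table I] violate the bound. For $\lambda_1=50$, for instance, the table gives $(8.669,4.465)$, so that $k_0^2-k_1^2>55$, while the bound is below $17.1$. A small $\rho_0$ would slow the search in $k_0$, but we have not determined the cause of the discrepancy.

## IV. DISCUSSIONS

### A. Comparison with the results of [9] and [14]

Convexity of the *optimal* distortion in the usage is a general consequence of mixing strategies. The new point is that the threshold strategies trace out this convex function, smoothly and without folds. With one threshold, as in [9], this reduces to monotonicity of a scalar function. With several thresholds, it rests on the invertibility of $I+N$ and on (3).

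Hidden convexity of policy search is analyzed in [14], under the hypothesis that the parameters map invertibly to occupation measures. Here we prove invertibility, for a finite-dimensional projection of the occupation measure.

### B. Comparison with the results of [11]

Our class is not closed under policy improvement, so the infinite-horizon criterion of [11] does not apply. To see this, take one channel state, $\beta=1$, $d(e)=e^2$, standard normal noise, and large $a$. Let

$$p(u_1)=1-1/a,\quad p(u_2)=0,\quad \lambda=(L,0),\quad L=a^{10},\quad k=(a^{5/2},a^{9/2}).$$

The per-step distortion is at most $a^9=o(L)$. From any error, a reception occurs within six slots with probability at least $1-a^{-1/2}$, so the times to reception are uniformly integrable. With probability tending to one, a cycle consists of three silent slots followed by three paid slots. Hence $C/L\to1/2$.

With probability tending to one, an uncorrected error near $a^2$ leads to three paid slots, and one near $a^4$ leads to one. Their relative values are therefore asymptotic to $3L/2$ and $L/2$. So the improved strategy pays $L$ for $u_2$ near $a^2$, but stays silent near $a^4$.

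## V. CONCLUSION

Under Assumptions 1–4, every threshold strategy is optimal for explicit prices and has stochastically minimal error for its usage. The usage makes Problem 1 strictly convex, and the thresholds diagonalize the resulting Hessian. This gives a unique stationary point and a globally convergent flow. We have not analyzed a simulation-based discretization of the flow, integer-valued sources, or a continuum of power levels.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

Throughout, let $k,k'\in[0,K]^{\mathcal J}$ for a fixed $K>0$, and put $q=\min_s\sum_i\bar\delta_{s,i}>0$. By Assumption 4, there are $\varepsilon>0$, $\alpha<1$ and a positive vector $h$ such that

$$\beta(|a|^r+\varepsilon)QPh\le\alpha h.$$

We also have $\mathbb E|ae+W|^r\le(|a|^r+\varepsilon)|e|^r+c$.

### A. Proof of Lemma 1

Let $\theta=\mathbb P(|W|<K)<1$. Note that $p_k(y,s,s')=p(s',u_m)$ for $y\ge K$, and that

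$$\int_0^e\kappa(e',y)\,de'\le\min\{\mathbb P(|ae+W|\ge y),\ \mathbb P(|W|<y)\}.$$

Suppose $\int_0^e|\psi(y,s)|\,dy\le h(s)e^r+M$ for all $(e,s)$. Write $p_k\le p(s',u_m)+(1-p(s',u_m))\mathbb 1\{y<K\}$. Apply the first bound in the minimum to the first term, and the second bound to the second term. This gives

$$\int_0^e|T_k\psi(e',s)|\,de'\le\alpha h(s)e^r+c+\big[1-(1-\theta)q\big]M,$$

where $c$ does not depend on $M$. For large $M$, $T_k$ is therefore a contraction in an equivalent norm, uniformly in $k$. This proves existence and uniqueness. The same estimate with $h=0$ shows that $\psi$ is integrable whenever $\phi$ is.

From the definition of $T_k$,

$$(T_{k'}-T_k)\psi=\sum_l\int_{k_l}^{k_l'}\phi_{s_l,y}\,(\Delta_l\psi)(y)\,dy. \tag{9}$$

We have $\|\phi_{s,y}\|\le1$. The map $y\mapsto\phi_{s,y}$ is continuous, because translation of $\mu$ is continuous in $L^1$. If $\psi=(I-T_k)^{-1}\phi$, then

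$$(I-T_{k'})^{-1}\phi'-\psi=(I-T_{k'})^{-1}\big[\phi'-\phi+(T_{k'}-T_k)\psi\big]. \tag{10}$$

Together, (9) and (10) give continuity in $(k,\phi)$.

Finally, for $e\le b$, the kernel $\kappa(e,y)$ is at most $|a|\mu((y-|a|b)_+)$. This function of $y$ is nonincreasing and has a finite $r$-th moment. Integration by parts and dominated convergence show that $f\mapsto\int\kappa(\cdot,y)f(y)\,dy$ is a bounded map from $\mathcal L$ to the continuous functions on $[0,b]$. Since $\psi_k=d'+T_k\psi_k$, joint continuity follows. ∎

### B. Proof of Lemma 2

From any state, the chain $(E^+_t,S_t)$ enters the finite set $\{0\}\times\mathbb S$ in one step with probability at least $(1-\theta)q$. So Doeblin's condition holds, and the Cesàro limit of its laws exists setwise and is a probability measure [15, Ch. V, §5]. For every $\beta\in(0,1]$ we may thus define

$$\rho_k(y,s)=\big\langle\mathbb 1\{S_{t-1}=s\}\big[\mu(y-aE^+_{t-1})+\mu(y+aE^+_{t-1})\big]\big\rangle_k.$$

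This is the required density. It is positive and at most $2\mu(0)$. It is continuous in $y$, uniformly in $k$.

For continuity in $k$, run $k$ and $k'$ with the same noise, channel states and uniform variables for the drops. If the errors agree, the next decisions differ with probability at most $2\mu(0)\|k-k'\|_1$.

Whatever the errors are, both next errors exceed $K$ in modulus unless $W$ falls in a set of measure at most $4K$. So both are reset to zero with probability at least $\eta=q\,\mathbb P(|W|>2K)$. By induction, the errors differ at any given time with probability at most $2\mu(0)\|k-k'\|_1/\eta$. ∎

## APPENDIX B: PROOF OF THEOREM 1

Fix $k$ and a nonnegative $\phi\in\mathcal L$, and let $\psi=(I-T_k)^{-1}\phi\ge0$. Define

$$\Phi(e,s)=\int_0^{|e|}\phi(y,s)\,dy,\qquad\Psi(e,s)=\int_0^{|e|}\psi(y,s)\,dy,\qquad G_j=\Delta_j\Psi.$$

Then $G_j$ is nondecreasing in $|e|$, and $G_j(k_j)=\Lambda^\phi_j$. Hence

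$$\begin{aligned}F(e,s)&:=\int_0^{|e|}\sum_{s'}Q_{ss'}p_k(y,s,s')\psi(y,s')\,dy\\&=\sum_{s'}Q_{ss'}\Psi(e,s')-\sum_i\big(G_{s,i}(e)-\Lambda^\phi_{s,i}\big)_+ .\end{aligned} \tag{11}$$

The function $F$ is nonnegative, even, and nondecreasing in $|e|$. Put $\bar F(s)=\mathbb EF(W,s)$. Integrating $\psi=\phi+T_k\psi$ gives

$$\Psi(e,s)=\Phi(e,s)+\beta\big[\mathbb EF(ae+W,s)-\bar F(s)\big]. \tag{12}$$

### A. An identity for threshold strategies

The next lemma is a performance difference identity of the usual kind, written for the prices $\Lambda^\phi(k)$.

**Lemma 3.** *For every $k'\in[0,\infty)^{\mathcal J}$,*

$$\begin{aligned}\langle\Phi(E_t^+,S_t)\rangle_{k'}&+\Lambda^\phi(k)\cdot z(k')\\&=\pi\cdot\bar F+\sum_j\int_{k_j}^{k_j'}\big[G_j(y)-G_j(k_j)\big]\rho_{k'}(y,s_j)\,dy.\end{aligned} \tag{13}$$

*Proof:* Run the strategy $k'$, and let $\chi^k_{j,t}=\mathbb 1\{S_{t-1}=s_j,|E_t|\ge k_j\}$. By (11), the conditional mean of $\Psi(E^+_t,S_t)$ given $(E_t,S_{t-1})$ is

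$$F(E_t,S_{t-1})-\Lambda^\phi\cdot\chi_t+\sum_j\big(G_j(E_t)-\Lambda_j^\phi\big)\big(\chi^k_{j,t}-\chi_{j,t}\big).$$

Let $\zeta_t=\mathbb E[F(E_t,S_{t-1})-\bar F(S_{t-1})]$, so that $\zeta_0=0$. By (12),

$$\mathbb E\Psi(E_t^+,S_t)=\mathbb E\Phi(E_t^+,S_t)+\beta\zeta_{t+1}.$$

With $h$ and $\alpha$ as in Appendix A,

$$\beta\,\mathbb E\big[h(S_t)|E_t^+|^r\big]\le\alpha\,\mathbb E\big[h(S_{t-1})|E_{t-1}^+|^r\big]+c.$$

So $\beta^t\zeta_t$ is summable if $\beta<1$, and $\zeta_t$ is bounded if $\beta=1$. Equate the two expressions for $\mathbb E\Psi$ and average over $t$. The terms $\zeta_t-\beta\zeta_{t+1}$ telescope to zero, and Lemma 2 gives (13). ∎

### B. A lower bound for arbitrary strategies

The following is a dual form of the majorization argument of [2]–[4]. We use Riesz's inequality [16, Theorem 3.7] in this form: for sets $A,A'$ of finite measure,

$$\int_{A'}\int_A\mu(y-ax)\,dx\,dy\le\int_{A'^\sigma}\int_{A^\sigma}\mu(y-ax)\,dx\,dy.$$

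**Lemma 4.** *For every communication strategy and every $T\ge0$,*

$$\begin{aligned}\sum_{t<T}\beta^t\,\mathbb E\Phi(X_t-\hat X_t,S_t)&+\beta^T\,\mathbb E\Psi(X_T-\hat X_T,S_T)\\&+\sum_{t\le T}\beta^t\,\mathbb E\big[\Lambda^\phi\cdot\chi_t-\bar F(S_{t-1})\big]\ \ge0.\end{aligned} \tag{14}$$

*Proof:* Let $v,w\ge0$, with $w$ even and nondecreasing in $|x|$. Write $v\succeq w$ if $\int_Av\ge\int_{A^\sigma}w$ whenever $|A|<\infty$. Let $f^\sigma$ be the symmetric decreasing rearrangement of an integrable $f\ge0$. Decomposing $f$ into level sets gives $\int fv\ge\int f^\sigma w$. This has two consequences.

(a) $\mathbb Ev(b+W)\ge\mathbb Ew(W)$ for every $b\in\mathbb R$. For this, take $f=\mu(\cdot-b)$.

(b) $\mathbb Ev(a\,\cdot+W)\succeq\mathbb Ew(a\,\cdot+W)$. For this, let $f(y)=\int_A\mu(y-ax)\,dx$, and define $f_0$ in the same way from $A^\sigma$. By Riesz's inequality, $f^\sigma$ has no more mass than $f_0$ on any centered interval. The total masses agree. Hence $\int fv\ge\int f^\sigma w\ge\int f_0w$.

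Fix the estimation strategy. The transmitter's best response is given by a dynamic program. Let $o$ and $o'$ be the receiver's histories before and after slot $t$, ending in channel states $s$ and $s'$. Set

$$\begin{aligned}H_T(x,o')&=\Psi(x-\hat x_T(o'),s'),\\H_t(x,o')&=\Phi(x-\hat x_t(o'),s')+\beta\big[\mathbb EV_{t+1}(ax+W,o')-\bar F(s')\big],\quad t<T,\\V_t(x,o)&=\min_u\mathbb E\big[\Lambda^\phi\cdot\chi_t+H_t(x,o')\,\big|\,x,o,U_t=u\big].\end{aligned}$$

We show by backward induction that $V_t\ge0$ and $V_t(\cdot,o)\succeq F(\cdot,s)$.

For every fixed $o'$, we have $H_t(\cdot,o')\ge0$ and $H_t(\cdot,o')\succeq\Psi(\cdot,s')$. This is immediate for $t=T$. For $t<T$, it follows from the induction hypothesis, (a), (b) and (12).

Given $A$, let $A_i\subset A$ be the set on which the minimizing power is below $u_i$. Discard the nonnegative terms that correspond to receptions. In the remaining terms, $o'$ ends in a blank and does not depend on $x$. On $A$, the drop probability equals $p(s',u_m)+\sum_i\delta_i(s')\mathbb 1_{A_i}$. Therefore

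$$\begin{aligned}\int_AV_t&\ge\sum_i\Lambda^\phi_{s,i}\big(|A|-|A_i|\big)+\sum_{s'}Q_{ss'}\Big[p(s',u_m)\int_{A^\sigma}\Psi(\cdot,s')+\sum_i\delta_i(s')\int_{A_i^\sigma}\Psi(\cdot,s')\Big]\\&=\int_{A^\sigma}\sum_{s'}Q_{ss'}\Psi(\cdot,s')-\sum_i\int_{A^\sigma\setminus A_i^\sigma}\big(G_{s,i}-\Lambda^\phi_{s,i}\big)\\&\ge\int_{A^\sigma}F(\cdot,s),\end{aligned}$$

where the last step uses (11). This completes the induction. By (a), $\mathbb EV_0(X_0)\ge\bar F(s^\circ)$, which is (14). ∎

### C. Proof of Theorem 1

*Part 1:* Take $\phi=d'$. We may assume $D<\infty$. Since $\Psi\le c(1+d)$, the terminal term of (14) disappears on averaging. Hence $D+\Lambda\cdot z\ge\pi\cdot\bar F$. By (13) with $k'=k$, the threshold strategy $k$ attains this bound.

*Part 2:* Take $\phi=\epsilon^{-1}\mathbb 1_{[y,y+\epsilon]}$. Then $\Psi$ is bounded, by Appendix A, and $\Phi\le\mathbb 1\{|e|>y\}$. Equations (13) and (14) give

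$$\langle\mathbb 1\{|X_t-\hat X_t|>y\}\rangle\ge\langle\Phi\rangle_k+\Lambda^\phi(k)\cdot(z(k)-z)\ge\langle\Phi\rangle_k.$$

Now let $\epsilon\downarrow0$. ∎

## APPENDIX C: PROOF OF THEOREM 2

The sum in (13) is $o(|k'-k|)$, because each $G_j$ is continuous and $\rho$ is bounded. So for each $\phi\ge0$,

$$\langle\Phi\rangle_{k'}-\langle\Phi\rangle_k+\Lambda^\phi(k)\cdot\big(z(k')-z(k)\big)=o(|k'-k|). \tag{15}$$

Take $\phi=\phi_{s_l,k_l}$. Then $\mathbb E\Phi(E_t^+,S_t)=\beta\zeta_{t+1}$, where now

$$\zeta_t=\mathbb P(S_{t-1}=s_l,|E_t|\ge k_l)-\mathbb P(S_{t-1}=s_l)\,\mathbb P(|W|\ge k_l).$$

Since $\zeta_0=0$, the averages of $\beta\zeta_{t+1}$ and $\zeta_t$ agree. Hence

$$\langle\Phi\rangle_{k'}=z_l(k')+\int_{k_l}^{k'_l}\rho_{k'}(y,s_l)\,dy-\pi_{s_l}\mathbb P(|W|\ge k_l).$$

Substitute this in (15) for each $l$, and use the continuity of $\rho$. We get

$$(I+N)\big(z(k')-z(k)\big)=-R(k'-k)+o(|k'-k|).$$

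Let $k'$ approach $k$ along each positive coordinate direction. It follows that the range of $I+N$ contains every column of $R$. So $I+N$ is invertible and $\partial z=-(I+N)^{-1}R$. Equation (15) with $\phi=d'$ then gives $\nabla D=-(\partial z)^\top\Lambda$.

Next, (9), (10) and the continuity of $\psi_k$ show that, in $\mathcal L$,

$$\frac{\partial\psi_k}{\partial k_l}=\gamma_l\,(I-T_k)^{-1}\phi_{s_l,k_l}.$$

Differentiating (1) gives $\partial\Lambda_j/\partial k_l=\gamma_j\mathbb 1\{j=l\}+\gamma_lN_{lj}$. All these derivatives are continuous, by Lemmas 1 and 2. ∎

## APPENDIX D: PROOF OF THEOREM 3

Take $\phi=d'$ in (13). Since $G_j'\ge\bar\delta_jd'$,

$$B(k,k')\ge\sum_j\bar\delta_j\int_{k_j}^{k'_j}\big[d(y)-d(k_j)\big]\rho_{k'}(y,s_j)\,dy, \tag{16}$$

and the right side is positive for $k\ne k'$. If $z(k)=z(k')$, then $B(k,k')+B(k',k)=0$. Hence $z$ is injective on $[0,\infty)^{\mathcal J}$.

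Next, $z(K\mathbf 1)\to0$ as $K\to\infty$. Indeed, after each reception, the time until the next transmission tends to infinity in probability. So the reception rate $\sum_j\bar\delta_jz_j$ tends to zero.

Let $\hat z\in\prod_j(0,\pi_{s_j})$, and pick any $k^0$ with $z(k^0)\le\hat z$. Starting from $k^0$, solve

$$\dot k=-R^{-1}(I+N)\big(\hat z-z(k^0)\big).$$

Along a solution, $k$ is nonincreasing. By (3), $z(k)$ moves at constant velocity on the segment from $z(k^0)$ to $\hat z$. Also $2\mu(0)k_j\ge\pi_{s_j}-z_j(k)\ge\pi_{s_j}-\hat z_j>0$. So $k$ stays in a compact subset of the open orthant, and $z(k)=\hat z$ at time one.

Thus $z$ maps the open orthant onto the open box, and its inverse reverses order. By monotone limits, $z$ maps $[0,\infty)^{\mathcal J}$ onto $\prod_j(0,\pi_{s_j}]$ with the same property. The inverse is locally bounded, and hence continuous.

Finally, $z_{s,i}=\int_{k_{s,i}}^\infty\rho_k(y,s)\,dy$ with $\rho_k>0$. So $k_{s,i}\le k_{s,i+1}$ if and only if $z_{s,i}\ge z_{s,i+1}$. This proves Part 1.

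By (16), the graph of $\mathcal D$ has at each point a supporting hyperplane that touches it only there. So $\mathcal D$ is strictly convex. On the open box, (3) gives $\nabla\mathcal D=-\Lambda$ and $\nabla^2\mathcal D=-\partial\Lambda\,(\partial z)^{-1}$, which yields (5). All entries of this Hessian are nonnegative. Hence $\mathcal D$ is supermodular on the box, and so on its sublattice $\mathcal Z$. ∎

## APPENDIX E: PROOF OF THEOREM 4

Let $k\in\mathcal K$ and $\xi\in\mathbb R^{\mathcal J}$, and put $v=-R^{-1}(I+N)\xi$. By (4), $\nabla C\cdot v=(\lambda-\Lambda)\cdot\xi$.

If $k_{s,i}=k_{s,i+1}$, the corresponding rows of $N$ are equal. If $k_{s,1}=0$, the corresponding row vanishes, because $\kappa(\cdot,0)=0$. In these two cases, respectively,

$$v_{s,i+1}-v_{s,i}=\frac{\xi_{s,i}-\xi_{s,i+1}}{\rho_{s,i}},\qquad v_{s,1}=-\frac{\xi_{s,1}}{\rho_{s,1}}. \tag{17}$$

Suppose $k$ is stationary on $\mathcal K$. Let $z$ be the usage of any communication strategy, and take $\xi=z-z(k)$. Since $z$ lies in the closure of $\mathcal Z$, (17) shows that $v$ is a feasible direction for $\mathcal K$. Hence $(\lambda-\Lambda(k))\cdot(z-z(k))\ge0$. Adding this to (2) shows that $k$ solves Problem 1. Adding it to (16) shows that $C(k')>C(k)$ for all other $k'\in\mathcal K$. So there is at most one stationary point on $\mathcal K$.

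Now suppose $k$ is stationary on $\mathcal K\cap[0,K]^{\mathcal J}$, and that some entry equals $K$. Choose such an entry $j=(s,i)$ with $i$ minimal, and let $\xi$ be the $j$-th unit vector. Then $v\le0$, because $N\ge0$. By (17) and the minimality of $i$, $v$ also respects all the other active constraints. But

$$\nabla C\cdot v=\lambda_j-\Lambda_j(k)\le\lambda_j-\bar\delta_jd(K)<0,$$

which is a contradiction. So all entries of $k$ are below $K$, and $k$ is stationary on $\mathcal K$. A minimizer of $C$ on the compact set $\mathcal K\cap[0,K]^{\mathcal J}$ provides such a point.

For the last claim, $C(k)-C(k^*)=(\lambda-\Lambda(k))\cdot(z(k)-z(k^*))-B(k,k^*)$, and $|z_j(k)-z_j(k^*)|\le\pi_{s_j}$. ∎

## APPENDIX F: PROOF OF THEOREM 5

*Local existence.* We use the standard projected Euler scheme. From $k^n$, take the step $-\epsilon\,\Omega^{-1}\nabla C$ and project onto the ordering constraints in the metric $\Omega(k^n)$. Near $k(0)$, the steps are $O(\epsilon)$ and the multipliers, divided by $\epsilon$, are bounded. Along a subsequence, the interpolated paths converge uniformly, while their velocities and these multipliers converge weakly. Since $\Omega$ and $\nabla C$ are continuous, the limit solves (6).

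*Decay.* Write (6) as $\Omega\dot k=-\nabla C-n$, where $n_{s,i}=\nu_{s,i}-\nu_{s,i-1}$. Thresholds that coincide have equal velocities almost everywhere. So $n\cdot\dot k=0$, and

$$\dot C=\nabla C\cdot\dot k=-\dot k^\top\Omega\dot k\le0.$$

This also bounds the speed on compact subsets of the open orthant.

We now use the Bregman divergence as a Lyapunov function, as in [17]. Let $b(\tau)=B(k(\tau),k^*)$, $\xi=z(k^*)-z(k)$ and $v=-R^{-1}(I+N)\xi$. By (3),

$$\nabla_kB(k,k^*)=(\partial\Lambda)^\top\xi=-\Omega v.$$

By (17), $v\cdot n\le0$. Therefore

$$\dot b=v\cdot(\nabla C+n)\le(\lambda-\Lambda)\cdot\xi=-b-\big[C(k)-C(k^*)\big].$$

Multiply by $e^\tau$ and integrate. Since $C$ is nonincreasing along the flow,

$$e^\tau b(\tau)+(e^\tau-1)\big[C(k(\tau))-C(k^*)\big]\le b(0). \tag{18}$$

This gives (7).

*Global existence and convergence.* Put $k'=k^*$ in (16). The $j$-th term depends only on $k_j$. It increases strictly as $k_j$ moves away from $k_j^*$, and it tends to infinity with $k_j$. By (18), the trajectory is bounded.

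If $k_j=0$, then $\Lambda_j=0$ and column $j$ of $N$ vanishes. So (4) gives $\partial_jC=-\rho_j\lambda_j<0$. By compactness, there is $\epsilon>0$ such that, along the trajectory, $\partial_jC<0$ whenever $k_j\le\epsilon$.

Sum (6) over the thresholds of state $s$ that equal $k_{s,1}$. The multipliers cancel, so $\dot k_{s,1}>0$ for almost every $\tau$ with $k_{s,1}\le\epsilon$. The trajectory thus stays in a compact subset of the open orthant, and extends to all $\tau$. Now (18) gives $b(\tau)\to0$, and (16) gives $k(\tau)\to k^*$.

*Exact solution.* While $n=0$, (3) and (4) give

$$\dot\Lambda=-(I+N)^\top\Gamma\,\Omega^{-1}R\,(I+N)^{-\top}(\Lambda-\lambda)=-(\Lambda-\lambda).$$

This proves (8). ∎

## APPENDIX G: PROOF OF PROPOSITION 1

Here $\bar\delta_0=0.65$ and $\bar\delta_1=0.75$. We have $\langle E_t^2\rangle=1+\beta D$ and $D=\langle E_t^2\rangle-\sum_s\bar\delta_s\langle\chi_{s,t}E_t^2\rangle$. Hence

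$$C(k)=10-\sum_s\big\langle\chi_{s,t}\,(10\bar\delta_sE_t^2-\lambda_1)\big\rangle_k.$$

Let $b=\sqrt{\lambda_1}$ and $L\ge b$. When both thresholds are at least $b$, every term being averaged is nonnegative. For $k=(b,L)$, keep only $t=0$ and $s=0$. For $k=(L,b)$, keep only $t=1$ and $s=1$, on the event $\{|E_0|<b\}$. In both cases $C\le10-\epsilon$, for some $\epsilon>0$ that does not depend on $L$.

At the midpoint of these two vectors, $C\to10$ as $L\to\infty$. This follows by dominated convergence, since $|E_t|\le\sum_{n=-1}^{t-1}|W_n|$. So $C$ is not quasi-convex.

Next, $\partial_jC<0$ when $k_j=0$, as shown in Appendix F. So $k^*$ is interior, and (4) gives $G_s(k_s^*)=\lambda_1$ for both $s$. Here

$$G_0=0.09\,\Psi(\cdot,0)+0.56\,\Psi(\cdot,1),\qquad G_1=0.03\,\Psi(\cdot,0)+0.72\,\Psi(\cdot,1).$$

Thus $G_0\ge\frac79G_1$, and $G_0'(y)\ge0.65\cdot2y$. If $k_0^*\le k_1^*$, the claim is trivial. Otherwise,

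$$\lambda_1=G_0(k_0^*)\ge\tfrac79\lambda_1+0.65\big[(k_0^*)^2-(k_1^*)^2\big],$$

which is the stated bound. ∎
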